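\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Def}{Definition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Pro}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}
\newenvironment{Proof}{\noindent{\it Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Permutation Complexity under the Best and the Worst Tie-Breaking Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To assign a permutation to a word of length $L$, one must decide how to order
equal letters. They are usually ordered by time, but every fixed order of the
$L$ positions leads to the same combinatorics. We ask which of these orders
loses the most information and which loses the least, in the worst case over
stationary processes on $n$ letters, for fixed $n\geq2$ and large $L$.
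First, we show that the time order is the worst one up to a bounded term: it
loses $\frac{(n-1)^2}{n}\log L+O_n(1)$ bits, and the same expression is an
upper bound for all orders.
Second, we show that the least possible loss converges to a constant
$c_n\leq2(n-1)$, given by a variational formula, with $c_2=1$ and
$c_3=\log\frac{3+\sqrt{13}}{2}$. Almost every order attains this limit, and so
does the order of the inverses modulo a prime between $L$ and $2L$.
Third, we show that under these orders the permutation excess entropy exists,
possibly as $+\infty$, and equals the excess entropy for every finite-alphabet
stationary ergodic process.
\end{abstract}

\section{Introduction}
A stationary time series retains a remarkable amount of its information when
each window of values is replaced by the permutation that sorts it. The entropy
of this permutation was proposed as a measure of complexity by Bandt and Pompe
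\cite{BP}. Its growth rate is the Kolmogorov-Sinai entropy for piecewise
monotone interval maps \cite{BKP}, and it is the entropy rate for
finite-alphabet stationary processes \cite{Amigo,AKK}. Haruna and Nakajima
\cite{HN1} derived the latter fact from a duality between words and
permutations. They showed that a window of length $L$ on $n$ letters loses at
most $n\log(L+n)$ bits, and that the loss tends to zero for ergodic Markov
processes, whose excess entropy is therefore preserved. They later covered
finite-state hidden Markov models with an ergodic internal process \cite{HN2}.
For general ergodic processes they recovered the excess entropy by passing
through hidden Markov approximations, or by recording the equalities between
letters along with the permutation \cite{HN3}.

The permutations in these works on finite alphabets follow one convention: of
two equal letters, the earlier counts as the smaller. Other treatments of ties
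include perturbing the data by random noise \cite{BP} and enlarging the set of
patterns \cite{Bian}; see \cite{TR} for a survey and an empirical comparison.
The former adds entropy that does not come from the process, and the latter no
longer produces a permutation.

Here we keep a deterministic map from words to permutations and vary only the
convention. A {\it rule} $u$ is an order of the $L$ positions of a window, fixed
in advance, by which ties are broken. The duality of \cite{HN1} holds for every
rule, with fibers of the same sizes, so counting cannot tell two rules apart.
Can stationary processes do so, and if they can, which rule is the best? We have
not found this question in the literature. Let $W_n(u)$ be the supremum, over
stationary processes on $n\geq2$ letters, of the number of bits lost under $u$.
We obtain the following answers.
\begin{itemize}
\item[(A)] Every rule satisfies $W_n(u)\leq\frac{(n-1)^2}{n}\log L+n\log3$. For
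$L\geq n$, the usual rule satisfies
$W_n(u)\geq\frac{(n-1)^2}{n}\log\frac{L-1}{n-1}$ (Theorem \ref{worst}).
\item[(B)] For fixed $n$, $\min_uW_n(u)$ converges as $L\to\infty$ to a constant
$c_n$ between $\log\binom{n}{\lfloor n/2\rfloor}$ and $2(n-1)$. Almost every
rule attains this limit, as does an explicit rule given by modular inverses
(Theorem \ref{best}).
\item[(C)] Under these rules, and also when the positions $j$ are ordered by the
fractional parts of $\sqrt2\,j^3$, the loss converges for each finite-alphabet
stationary process. The limit is zero if the process is ergodic, with no Markov
or mixing assumption (Theorem \ref{excess}).
\end{itemize}
Thus the logarithmic term in the bound of \cite{HN1} is caused by the way ties
are broken, and another rule removes it for all stationary processes at once.

The proofs rest on the following ideas. Information is lost when the permutation
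does not show the boundary between two consecutive letters. Locating such a
hidden boundary costs at most $\log L$ bits. For (A), we bound the number of
hidden boundaries by a constant plus a multiple of the difference between two
entries of the word, and this difference has mean zero. For (B), the lower bound
comes from exchangeable words, on which all rules behave alike. For the upper
bound, stationarity lets us slide the rule along a fixed realization of the
process. If the rule has small correlations, its translates order any given
finite set of times almost uniformly at random. Boundaries next to frequent
letters are then rarely hidden, and the rare letters are described by a limit
model that no longer involves $L$. The estimate for frequent letters also
gives (C). Our notion of correlation is adapted from Mauduit and S\'ark\"ozy
\cite{MS}, and the modular inverses are the explicit inversive pseudorandom
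numbers of Eichenauer-Herrmann \cite{EH}.

Section 2 sets up the duality for an arbitrary rule. Sections 3 and 4 treat the
worst and the best rules, respectively. Section 5 returns to the permutation
excess entropy.

\section{Duality under a Tie-Breaking Rule}
Throughout, $A_n=\{1,\dots,n\}$ with $n\geq2$, logarithms are to base 2, and
$\bS=(S_1,S_2,\dots)$ is a stationary process with values in $A_n$. We write
$s_i^j$ for the word $s_i\cdots s_j$.

\subsection{Rules and Their Loss}
A {\it rule} of length $L$ is a vector $u=(u_1,\dots,u_L)$ of distinct numbers
in $[0,1)$. We call $u_j$ the {\it label} of position $j$. The {\it type}
$\phi_u(s_1^L)$ of a word $s_1^L\in A_n^L$ is the permutation $\sigma$ of
$\{1,\dots,L\}$ for which
\[
s_{\sigma(1)}+u_{\sigma(1)}<s_{\sigma(2)}+u_{\sigma(2)}<\dots<
s_{\sigma(L)}+u_{\sigma(L)}.
\]
The map $\phi_u$ depends only on the relative order of the labels. The
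{\it time rule} $u_1<\dots<u_L$ gives the coarse-graining map of \cite{HN1}.
With $\Pi=\phi_u(S_1^L)$, we define the {\it loss} and the {\it worst-case loss}
by
\[
D_u(\bS)=H(S_1^L)-H(\Pi)=H(S_1^L\mid\Pi),\qquad W_n(u)=\sup_{\bS}D_u(\bS).
\]
The process in the supremum may depend on $u$ and $L$. Restricting it to be
ergodic would not change $W_n(u)$. Indeed, $D_u$ is continuous in the law of
$S_1^L$, and after we mix this law with a small multiple of the uniform law, it
extends to an ergodic Markov process of order $L-1$.

We use two standard facts about entropy \cite{CT}. Gibbs' inequality says that
$H(X)\leq\Ex\log(1/Q(X))$ for any weights $Q\geq0$ with sum at most 1. Fano's
inequality says that if $X$ takes at most $m$ values and
$\Pr\{X\neq X'\}\leq\theta\leq1/2$, then
\begin{equation}
H(X\mid X')\leq H_b(\theta)+\theta\log m,\label{fano}
\end{equation}
where $H_b$ is the binary entropy function. By coupling, the right-hand side
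also bounds the difference between the entropies of two laws on $m$ points whose
total variation distance is at most $\theta$.

\subsection{Hidden Cuts}
The {\it content} of a word is $N=(N_1,\dots,N_n)$, where $N_a$ is the number of
occurrences of the letter $a$. The {\it labels of $a$} are the labels of these
occurrences. A {\it cut} is a pair of letters $a<b$ which both occur, while no
letter between them does. We say that this cut is {\it adjacent} to $a$ and to
$b$. It is {\it hidden} if every label of $a$ is smaller than every label of
$b$, and {\it visible} otherwise. Put $Z_a=1$ if $a$ is the smaller letter of a
hidden cut, and $Z_a=0$ otherwise. Let $Z=(Z_1,\dots,Z_n)$ and $|Z|=\sum_aZ_a$.

Let $\rho(N,Z)$ be the sequence obtained from $N$ by deleting the zeros and
adding up the entries that are joined by hidden cuts. A {\it run} of a
permutation $\sigma$ is a maximal segment of $\sigma(1)\cdots\sigma(L)$ along
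which the labels increase.

For example, let $s_1^5=11233$ and $u=\frac17(1,4,5,2,3)$. The type is $12345$,
with runs $123$ and $45$. The cut $(1,2)$ is hidden, the cut $(2,3)$ is visible,
and $\rho(N,Z)=(3,2)$. Under the time rule both cuts are hidden.

The next lemma restates the part of \cite[Section 2]{HN1} that we need, for an
arbitrary rule.

\begin{Lem}\label{dual}
\begin{itemize}
\item[(i)] A word is determined by its type and its content.
\item[(ii)] The sequence of run lengths of the type is $\rho(N,Z)$. The set of
occurring letters, together with $Z$, determines which letters make up the
$i$-th run.
\item[(iii)] A word with type $\sigma$ and content $\nu$ exists if and only if
every partial sum of the run lengths of $\sigma$ is a partial sum of $\nu$.
\end{itemize}
\end{Lem}
\begin{Proof}
The type lists the positions of the letter 1 in increasing order of labels, then
those of the letter 2, and so on. The content gives the lengths of these blocks,
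which proves (i). From the block of $a$ to the next nonempty block, that of $b$,
we pass from the largest label of $a$ to the smallest label of $b$. So a run
ends there exactly when $(a,b)$ is visible, which proves (ii). Finally, dividing
$\sigma$ into blocks of lengths $\nu_1,\dots,\nu_n$ defines a word of type
$\sigma$ if and only if the labels increase within each block. This is (iii).
\end{Proof}

By (iii), a permutation with $r\leq n$ runs is the type of $\binom{L+n-r}{n-r}$
words, whatever the rule. This is the count in \cite{HN1}, and it is also
familiar from riffle shuffles \cite{BD}. If arbitrary laws on $A_n^L$ were
allowed, every rule would therefore have the same worst-case loss
$\log\binom{L+n-1}{n-1}$. The differences found below are all due to
stationarity.

\section{The Worst Rule}
A single word can have $n-1$ hidden cuts. The following inequality shows that a
stationary process has fewer on average.

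\begin{Lem}\label{ends}
Let $j^-$ and $j^+$ be the positions with the smallest and the largest label.
Every word $s_1^L\in A_n^L$ satisfies
\[
n|Z|\leq(n-1)^2+s_{j^+}-s_{j^-}.
\]
\end{Lem}
\begin{Proof}
If $|Z|=n-1$, then all letters occur and all cuts are hidden. Hence $s_{j^-}=1$
and $s_{j^+}=n$, and equality holds.

If $|Z|=n-2$, we must show that $s_{j^+}-s_{j^-}\geq-1$. One possibility is that
$n-1$ letters occur and all cuts are hidden, and then $s_{j^+}\geq s_{j^-}$. The
other is that all letters occur and exactly one cut $(a,a+1)$ is visible. Then
there are two runs, made up of the letters $1,\dots,a$ and $a+1,\dots,n$. The
position $j^-$ begins a run and the position $j^+$ ends one. Hence
$s_{j^-}\in\{1,a+1\}$ and $s_{j^+}\in\{a,n\}$, as required.

If $|Z|\leq n-3$, then $n|Z|\leq(n-1)^2-(n+1)$, while
$s_{j^+}-s_{j^-}\geq-(n-1)$.
\end{Proof}

\begin{Thm}\label{worst}
Every rule $u$ of length $L$ satisfies
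\[
W_n(u)\leq\frac{(n-1)^2}{n}\log L+n\log3.
\]
If $u$ is the time rule and $L\geq n$, then
\[
W_n(u)\geq\frac{(n-1)^2}{n}\log\frac{L-1}{n-1}.
\]
\end{Thm}
\begin{Proof}
Let $T$ consist of $Z$ and the set of letters occurring in $S_1^L$. It takes at
most $3^n$ values. Given $\Pi$ and $T$, we know the length and the letters of
each run. So the counts $N_a\in\{1,\dots,L\}$ with $Z_a=1$ determine the
remaining counts, and hence the word. It follows that
\[
D_u(\bS)\leq H(T)+H(S_1^L\mid\Pi,T)\leq n\log3+\Ex|Z|\cdot\log L.
\]
Since $S_{j^+}$ and $S_{j^-}$ have the same law, Lemma \ref{ends} gives
$\Ex|Z|\leq(n-1)^2/n$.

For the lower bound, choose $B_1,B_2,\dots$ uniformly among the $0$-$1$
sequences that satisfy $B_{t+L-1}=B_t$ and $B_1+\dots+B_{L-1}=n-1$. Choose $S_1$
uniformly and independently, and let $S_{t+1}\equiv S_t+B_t\pmod n$. The shift
permutes the finitely many equally likely realizations, so $\bS$ is stationary.
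The word $S_1^L$ determines $S_1$ and $B_1^{L-1}$, whence
\[
H(S_1^L)=\log n+\log\binom{L-1}{n-1}\geq\log n+(n-1)\log\frac{L-1}{n-1}.
\]
If $S_1=1$, the word is nondecreasing and $\Pi$ is the identity. If $S_1=a>1$,
the word climbs from $a$ to $n$, falls to 1 after some position $j<L$, and
climbs to $a-1$. Then $\Pi=(j+1)\cdots L\,1\cdots j$, which is one of $L-1$
permutations. Therefore
\[
H(\Pi)\leq\frac1n\log n+\frac{n-1}{n}\log\frac{n(L-1)}{n-1}
=\log n+\frac{n-1}{n}\log\frac{L-1}{n-1}.
\]
Subtracting the two estimates completes the proof.
\end{Proof}

\section{The Best Rules}
We first describe a loss that no rule can avoid. We then show that rules with
small correlations lose asymptotically no more.

\subsection{The Constant $c_n$}
Let $\mathcal{C}_n$ be the set of vectors in $\{0,1,2,\dots,\infty\}^n$ with at
least one infinite entry. Given $\alpha\in\mathcal{C}_n$, give each letter $a$ a
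sequence of $\alpha_a$ labels, all independent and uniform on $[0,1)$. Let
$\zeta\in\{0,1\}^n$ record the hidden cuts, as $Z$ did above, and put
$R=\rho(\alpha,\zeta)$. We call this the {\it limit model}. A cut between
letters with $k$ and $k'$ independent uniform labels is hidden with probability
\begin{equation}
\binom{k+k'}{k}^{-1}\leq\frac{1}{\max(k,k')+1},\label{hide}
\end{equation}
and with probability zero if $k$ or $k'$ is infinite. We discard this null
event. Then $\rho$ merges only finite entries, and comparing $\alpha$ with $R$
from left to right shows that $(\alpha,R)$ determines $\zeta$. We define
\begin{equation}
c_n=\sup H(\alpha\mid R),\label{cn}
\end{equation}
where the supremum is over random vectors $\alpha$ with finitely many values in
$\mathcal{C}_n$.

\begin{Pro}\label{values}
We have $\log\binom{n}{\lfloor n/2\rfloor}\leq c_n\leq2(n-1)$. Moreover, $c_2=1$
and $c_3=\log\frac{3+\sqrt{13}}{2}$.
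\end{Pro}
\begin{Proof}
Let $\alpha$ be uniform among the vectors with $\lfloor n/2\rfloor$ infinite
entries and all other entries zero. Then $R$ is constant, which gives the lower
bound.

For the upper bound, describe each letter $a<n$ by a binary codeword. Use 2 bits
to say that $\alpha_a=0$, use 1 bit to say that $\alpha_a>0$ and $\zeta_a=0$,
and use $k+2$ bits to say that $\alpha_a=k\geq1$ and $\zeta_a=1$. Such a prefix
code exists because $\frac14+\frac12+\sum_{k\geq1}2^{-k-2}=1$. The codewords and
$R$ determine $\alpha$ from left to right: in the second case $\alpha_a$ is what
remains of the current entry of $R$, and $\alpha_n$ is what remains at the end.
Given $\alpha$, a letter with $0<\alpha_a=k<\infty$ has expected codeword length
$1+(k+1)\Pr\{\zeta_a=1\mid\alpha\}\leq2$ by (\ref{hide}). Any other letter uses
at most 2 bits. Hence $c_n\leq2(n-1)$.

For $n=2$, the only two vectors that can produce the same $R$ are $(\infty,0)$
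and $(0,\infty)$. So $c_2=1$.

For $n=3$ and $k\geq1$, let $F_k$ consist of
\[
(k,\infty,0),\quad(k,0,\infty),\quad(0,k,\infty),\quad\text{and}\quad
(j,k-j,\infty)\ \text{ for }0<j<k.
\]
Partition $\mathcal{C}_3$ into the sets $F_k$, their mirror images, the three
arrangements of $(\infty,0,0)$, the three arrangements of $(\infty,\infty,0)$,
and singletons. The class of $\alpha$ can be read from $R$, so it suffices to
take the supremum (\ref{cn}) within each class. A class with at most three
elements contributes at most $\log3$. By symmetry it remains to treat $F_k$.

The first three vectors of $F_k$ always give $R=(k,\infty)$. The vector
$(j,k-j,\infty)$ does so with probability $1/\binom kj$, and otherwise it gives
$R=\alpha$. Let $z=(\sqrt{13}-3)/2<1/3$, so that $3z+z^2=1$. Assign the weight
$Q=z$ to each of the first three vectors and $Q=z^{\binom kj}$ to
$(j,k-j,\infty)$. The total weight is at most $3z+(k-1)z^k\leq1$. Gibbs'
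inequality, applied conditionally on $R=(k,\infty)$, yields
\[
H(\alpha\mid R)\leq\Ex\left[\mathbf{1}_{\{R=(k,\infty)\}}\log\frac1{Q(\alpha)}\right]
=\log\frac1z .
\]
Equality holds when $k=2$ and the four vectors have probabilities proportional
to $z,z,z,2z^2$. Since $1/z=(3+\sqrt{13})/2>3$, the value of $c_3$ follows.
\end{Proof}

\begin{Pro}\label{lower}
$\liminf_{L\to\infty}\min_uW_n(u)\geq c_n$, where the minimum is over all rules
of length $L$.
\end{Pro}
\begin{Proof}
Consider a vector with $j\geq1$ infinite entries whose finite entries have sum
$f$. For large $L$, let $\Lambda_L$ replace its $i$-th infinite entry by
$\lfloor(L-f+i-1)/j\rfloor$, for $i=1,\dots,j$. The entries of the new vector
have sum $L$.

Fix a random vector $\alpha$ as in (\ref{cn}), and put $N=\Lambda_L(\alpha)$.
For large $L$, $N$ determines $\alpha$. Choose $S_1^L$ uniformly among the words
of content $N$, and repeat it periodically. The law of $S_1^L$ is invariant
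under cyclic shifts, so the process is stationary. Let $u$ be any rule, and let
$R_L=\rho(N,Z)$ be the sequence of run lengths of $\Pi$. By Lemma \ref{dual},
$\Pr\{N=\nu,\Pi=\sigma\}$ depends on $\sigma$ only through its run lengths. Thus
\[
D_u(\bS)=H(N\mid\Pi)=H(\alpha\mid R_L).
\]

Read in increasing order of labels, the word is again uniform among the words of
content $N$. So the law of $(\alpha,Z)$ does not depend on $u$, and we may
realize it in the limit model by computing $Z$ from the first $N_a$ labels of
each letter $a$. By (\ref{hide}), with probability tending to 1 this $Z$ hides
no cut adjacent to a letter with $\alpha_a=\infty$. In that case $Z=\zeta$ and
$R_L=\Lambda_L(R)$. The number of values of $R_L$ is bounded in $L$, so
(\ref{fano}) gives $H(R_L\mid R)\to0$. Consequently
\[
H(\alpha\mid R_L)\geq H(\alpha\mid R)-H(R_L\mid R)\longrightarrow H(\alpha\mid R).
\]
Taking the supremum over $\alpha$ proves the claim.
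\end{Proof}

\subsection{Rules with Small Correlations}
Write $e(y)=\exp(2\pi\mathrm{i}y)$. For a rule $u$ of length $L$ and an integer
$m\geq1$, define
\begin{equation}
\eps_m(u)=\frac1L\max\left|\sum_{t=0}^{M-1}
e(\lambda_1u_{d_1+t}+\dots+\lambda_ru_{d_r+t})\right|.\label{corr}
\end{equation}
The maximum is over integers with $1\leq r\leq m$, $0<|\lambda_i|\leq m$,
$M\geq1$ and $1\leq d_1<\dots<d_r\leq L-M+1$. Note that $\eps_m(u)\leq1$.

\begin{Def}
For each $L$, let $u^{(L)}$ be a rule of length $L$. This family is
{\rm pairwise scrambled} if $\eps_2(u^{(L)})\log L\to0$. It is {\rm scrambled}
if, in addition, $\eps_m(u^{(L)})\to0$ for every $m$.
\end{Def}

An infinite sequence of distinct labels defines a family by
$u^{(L)}=(u_1,\dots,u_L)$. Classical estimates supply the following examples.

\begin{Pro}\label{examples}
\begin{itemize}
\item[(i)] For each $L$, choose a prime $p$ with $L<p\leq2L$, and put
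$u^{(L)}_j=\overline{j}/p$, where $\overline{j}\in\{1,\dots,p-1\}$ is the
inverse of $j$ modulo $p$. These {\rm inversive rules} are scrambled.
\item[(ii)] Almost every sequence of independent uniform labels is scrambled.
\item[(iii)] The sequence of fractional parts $u_j=\{\sqrt2\,j^3\}$ is pairwise
scrambled.
\end{itemize}
\end{Pro}
\begin{Proof}
(i) We use Weil's bound for rational functions \cite[Theorem 2]{MM}. If the
$d_i$ are distinct and the $\lambda_i$ are nonzero modulo $p$, then for every
integer $b$ it gives
\[
\left|\sum_te\left(\frac{bt+\sum_{i=1}^r\lambda_i\,\overline{d_i+t}}{p}\right)\right|
\leq2r\sqrt p,
\]
where $t$ runs over the residues different from all $-d_i$. The interval
$0\leq t<M$ in (\ref{corr}) contains none of the excluded residues. Its
indicator function is a linear combination of the functions $e(bt/p)$, with
coefficients whose absolute values sum to $O(\log p)$. Hence
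$\eps_m(u^{(L)})=O_m(L^{-1/2}\log L)$ as $L\to\infty$.

(ii) The label $u_{d_r+t}$ is independent of all labels with smaller indices,
and $\lambda_r\neq0$. So the terms of each sum in (\ref{corr}) are martingale
differences of modulus 1. By the Azuma-Hoeffding inequality for the real and
imaginary parts, the sum exceeds $L^{2/3}$ in modulus with probability at most
$4\exp(-L^{1/3}/4)$. There are $O_m(L^{m+1})$ sums. By the Borel-Cantelli lemma,
almost surely, for each $m$ we have $\eps_m(u^{(L)})\leq L^{-1/3}$ for all large
$L$.

(iii) We use Weyl's inequality \cite[Lemma 2.4]{Vaughan}. If a real polynomial
$f$ has degree $k\geq2$ and leading coefficient $\beta$, and
$|\beta-a/q|\leq q^{-2}$ with $a$ and $q$ coprime, then for every $\eta>0$,
\[
\left|\sum_{t=0}^{M-1}e(f(t))\right|
=O_{k,\eta}\left(M^{1+\eta}\left(q^{-1}+M^{-1}+qM^{-k}\right)^{2^{1-k}}\right).
\]
For $m=2$, the phase in (\ref{corr}) is $f(t)=\sqrt2\sum_i\lambda_i(d_i+t)^3$.
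If $\sum_i\lambda_i\neq0$, it has degree 3. Otherwise it has degree 2 and
leading coefficient $3\lambda_2(d_2-d_1)\sqrt2$. In both cases $\beta=b\sqrt2$
with an integer $b$ such that $1\leq|b|\leq6L$. Dirichlet's theorem gives
coprime $a,q$ with $1\leq q\leq L^{3/2}$ and $|q\beta-a|\leq L^{-3/2}$. For a
nonzero integer $v$, the distance from $v\sqrt2$ to the integers is at least
$1/(4|v|)$. Hence $q\geq L^{1/2}/24$. If $M\geq L^{7/8}$, then
$q^{-1}+M^{-1}+qM^{-k}=O(L^{-1/4})$, so the sum is $O_\eta(L^{15/16+\eta})$.
Bounding the shorter sums trivially, we get $\eps_2(u^{(L)})=O(L^{-1/17})$.
\end{Proof}

\subsection{Frequent Letters}
Stationarity enters through the following construction. For a word
$x\in A_n^{2L}$ and $0\leq t<L$, let {\it window $t$} be the word
$x_{t+1}^{t+L}$. In this window, position $d$ of $x$ has the label $u_{d-t}$.
For every function $F$ on $A_n^L$,
\begin{equation}
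\Ex F(S_1^L)=\Ex\left[\frac1L\sum_{t=0}^{L-1}F(S_{t+1}^{t+L})\right].\label{slide}
\end{equation}
It is therefore enough to estimate averages over the windows of a fixed $x$.

Given $k\geq1$, we {\it mark} the last $k$ occurrences of each letter in $x_1^L$
and its first $k$ occurrences in $x_{L+1}^{2L}$, or all occurrences in a half
that has fewer. Each window consists of a suffix of the first half and a prefix
of the second. Hence:
\begin{itemize}
\item[($*$)] A window that contains an unmarked occurrence of a letter contains
at least $k$ marked occurrences of that letter.
\end{itemize}

Call an occurring letter {\it one-sided} if its labels all lie in $[0,\frac12)$
or all lie in $[\frac12,1)$. Since the labels increase along a run, at most one
letter of each run fails to be one-sided.

\begin{Lem}\label{onesided}
For every rule $u$, stationary process $\bS$, letter $a$ and integer $k\geq1$,
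\[
\Pr\{N_a\geq k\text{ and $a$ is one-sided}\}\leq\frac{36}{k}+72\,\eps_2(u).
\]
\end{Lem}
\begin{Proof}
Let $g(y)=\cos4\pi y+2\sin2\pi y$. With $v=\sin2\pi y$ we have $g(y)=1+2v(1-v)$,
so $g\geq1$ on $[0,\frac12]$. Moreover, $g$ is a linear combination of
$e(\pm y)$ and $e(\pm2y)$ with coefficients whose absolute values sum to 3.

Fix $x$, and let $G(t)$ be the sum of $g(u_{d-t})$ over the marked occurrences
$d$ of $a$ that lie in window $t$. There are at most $2k$ marked occurrences of
$a$, and the values of $t$ for which two given ones both lie in the window form
an interval. Expanding the square and applying (\ref{corr}) to the off-diagonal
terms, we find
\[
\frac1L\sum_{t=0}^{L-1}G(t)^2\leq9\cdot2k+9\,(2k)^2\eps_2(u).
\]
If window $t$ has $N_a\geq k$ and all labels of $a$ lie in $[0,\frac12)$, then
$G(t)\geq k$ by ($*$). The fraction of such windows is thus at most
$18/k+36\eps_2(u)$. The function $g(-y)$ gives the same bound for
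$[\frac12,1)$. Now apply (\ref{slide}).
\end{Proof}

For a vector $v$ and an integer $K\geq1$, let $v^{[K]}$ be obtained by replacing
all entries that are at least $K$ by $\infty$. Put $T_K=(N^{[K]},Z)$. The next
lemma shows that, for a rule with small pair correlations, almost all of the
lost information is contained in $T_K$ when $K$ is large.

\begin{Lem}\label{trunc}
There is an absolute constant $C$ such that, for every rule $u$ of length $L$,
stationary process $\bS$ and $K\geq1$,
\[
H(S_1^L\mid\Pi,T_K)\leq Cn\left(K^{-1/2}+\eps_2(u)^{1/2}+\eps_2(u)\log L\right).
\]
\end{Lem}
\begin{Proof}
Let $Y_a=N_a$ if $N_a\geq K$ and $a$ is one-sided, and let $Y_a=0$ otherwise.
From $T_K$ and $Y_1,\dots,Y_n$ we can read every count except those with
$N^{[K]}_a=\infty$ and $Y_a=0$. These exceptional letters are not one-sided, so
each run contains at most one of them, and its count follows from the length of
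the run. By Lemma \ref{dual}, we obtain
$H(S_1^L\mid\Pi,T_K)\leq\sum_aH(Y_a)$.

Write $\eps=\eps_2(u)$. For $k\geq1$, Lemma \ref{onesided} gives
\[
\Pr\{Y_a\geq k\}\leq\frac{36}{\max(k,K)}+72\eps\leq\frac{36}{\sqrt{kK}}+72\eps.
\]
In particular, $q=\Pr\{Y_a\geq1\}\leq36/K+72\eps$. Apply Gibbs' inequality,
conditionally on $Y_a\geq1$, with the weights $(k+1)^{-2}$. Since
$H_b(q)\leq2\sqrt q$, we get
\[
H(Y_a)\leq H_b(q)+2\,\Ex\log(Y_a+1)
\leq2\sqrt q+2\sum_{k=1}^L\log\left(1+\frac1k\right)\Pr\{Y_a\geq k\}.
\]
The series $\sum_kk^{-1/2}\log(1+1/k)$ converges, and
$\sum_{k\leq L}\log(1+1/k)\leq1+\log L$. The lemma follows.
\end{Proof}

\begin{Cor}\label{bounded}
There is an absolute constant $C'$ such that every rule of length $L$ satisfies
$W_n(u)\leq C'n(1+\eps_2(u)\log L)$. In particular, the rules in Proposition
\ref{examples} (i) and (iii) satisfy $W_n(u^{(L)})=O(n)$, uniformly in $n$ and
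$L$.
\end{Cor}
\begin{Proof}
Use $D_u(\bS)\leq H(T_1)+H(S_1^L\mid\Pi,T_1)$ and $H(T_1)\leq n\log3$.
\end{Proof}

\subsection{Rare Letters}
It remains to understand $T_K$. Under a scrambled family, its law is close to
one produced by the limit model.

\begin{Lem}\label{compare}
Fix a scrambled family and integers $n$ and $K$. For all sufficiently large $L$,
the following holds for every stationary process $\bS$. Put $\alpha=N^{[K]}$,
and generate $\zeta$ from $\alpha$ as in the limit model. Then the laws of
$(\alpha,Z)$ and $(\alpha,\zeta)$ have total variation distance at most $n/K$.
\end{Lem}
\begin{Proof}
We take $L\geq nK$, so that $\alpha\in\mathcal{C}_n$, and write $u=u^{(L)}$.

First, fix $r$. Uniformly over $M$ and $d_1,\dots,d_r$ as in (\ref{corr}), each
relative order of $(u_{d_1+t},\dots,u_{d_r+t})$ occurs for
\begin{equation}
\frac{M}{r!}+o(L)\label{equi}
\end{equation}
values of $t$ with $0\leq t<M$. Indeed, the points of the $r$-dimensional torus
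whose coordinates have a given order form a set of measure $1/r!$ with a null
boundary. Its indicator function lies between two trigonometric polynomials
whose constant terms are arbitrarily close to $1/r!$. Each nonconstant term
contributes $o(L)$, because $\eps_m(u^{(L)})\to0$ for every $m$.

Now fix $x\in A_n^{2L}$ and mark it with $k=K$. As $t$ runs from 0 to $L-1$,
each marked position enters or leaves the window at most once. So this range
splits into at most $2nK+1$ intervals, on each of which the set of marked
positions in the window is constant. Let $I$ be one of them, and let
$m_a\leq2K$ be the number of marked occurrences of $a$ in these windows. By
($*$), $N_a=m_a$ if $m_a<K$, and $N_a\geq K$ otherwise. Hence $\alpha$ is
constant on $I$.

For $t\in I$, compute $Z'$ in the same way as $Z$, but from the marked positions
only. In the limit model for this fixed $\alpha$, compute $\zeta'$ from the
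first $m_a$ labels of each letter $a$. Call $Z'$ or $\zeta'$ {\it bad} if it
hides a cut adjacent to a letter with $\alpha_a=\infty$. Only such letters have
labels that were left out, and restoring them cannot hide a visible cut. Thus
$Z=Z'$ unless $Z'$ is bad, and $\zeta=\zeta'$ unless $\zeta'$ is bad. By
(\ref{hide}), $\zeta'$ is bad with probability at most $(n-1)/(K+1)$.

The vector $Z'$ depends only on the relative order of the labels of at most
$2nK$ fixed positions of $x$. So for any set $E$ of pairs, (\ref{equi}) gives
\begin{align*}
\#\{t\in I:(\alpha,Z)\in E\}
&\leq\#\{t\in I:(\alpha,Z')\in E\text{ or $Z'$ is bad}\}\\
&=|I|\Pr\{(\alpha,\zeta')\in E\text{ or $\zeta'$ is bad}\mid\alpha\}+o(L)\\
&\leq|I|\left(\Pr\{(\alpha,\zeta)\in E\mid\alpha\}+\frac{n-1}{K+1}\right)+o(L),
\end{align*}
uniformly in $x$, $I$ and $E$. Summing over $I$ and applying (\ref{slide}), we
obtain
\[
\Pr\{(\alpha,Z)\in E\}\leq\Pr\{(\alpha,\zeta)\in E\}+\frac{n-1}{K+1}+o(1),
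\]
uniformly in $\bS$ and $E$. Since $(n-1)/(K+1)<n/K$, this proves the lemma.
\end{Proof}

\subsection{The Minimax Loss}
We can now match the lower bound of Proposition \ref{lower}.

\begin{Thm}\label{best}
For every $n\geq2$ and every scrambled family $u^{(L)}$,
\[
\lim_{L\to\infty}W_n(u^{(L)})=\lim_{L\to\infty}\min_uW_n(u)=c_n,
\]
where the minimum is over all rules of length $L$. In particular, this holds for
the inversive rules and for almost every sequence of independent uniform labels.
\end{Thm}
\begin{Proof}
By Propositions \ref{lower} and \ref{examples}, it suffices to prove that
$\limsup_LW_n(u^{(L)})\leq c_n$. Fix $K\geq2n^2$ and let $L$ be large. Take any
stationary process, let $\alpha$ and $\zeta$ be as in Lemma \ref{compare}, and
put $R=\rho(\alpha,\zeta)$. The pairs $T_K=(\alpha,Z)$ and $(\alpha,\zeta)$ take
values in a common set of at most $(2K+2)^n$ elements.

The sequence $\rho(\alpha,Z)^{[K]}=\rho(N,Z)^{[K]}$ is a function of $T_K$, and
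by Lemma \ref{dual} it is also a function of $\Pi$. Lemma \ref{compare} and the
remark after (\ref{fano}) therefore give
\begin{align*}
H(T_K\mid\Pi)&\leq H(\alpha,Z)-H\bigl(\rho(\alpha,Z)^{[K]}\bigr)\\
&=H(\alpha,\zeta)-H\bigl(R^{[K]}\bigr)+O_n(K^{-1}\log K)\\
&=H(\alpha\mid R)+H\bigl(R\mid R^{[K]}\bigr)+O_n(K^{-1}\log K).
\end{align*}
The last step uses the fact that $(\alpha,R)$ and $(\alpha,\zeta)$ determine
each other. By definition, $H(\alpha\mid R)\leq c_n$.

If $R\neq R^{[K]}$, then some finite entry of $R$ is at least $K$. The finite
entries of $\alpha$ are smaller than $K$, so this entry is a sum of two or more
of them, one of which is at least $K/n$. Thus a cut adjacent to a letter with at
least $K/n$ labels is hidden. By (\ref{hide}), this has probability at most
$n^2/K$. Hence $H(R\mid R^{[K]})=O_n(K^{-1}\log K)$ by (\ref{fano}).

These bounds are uniform in $\bS$. Since
$D_u(\bS)=H(T_K\mid\Pi)+H(S_1^L\mid\Pi,T_K)$, Lemma \ref{trunc} yields
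\[
\limsup_{L\to\infty}W_n(u^{(L)})\leq c_n+O_n(K^{-1}\log K)+CnK^{-1/2}.
\]
Letting $K\to\infty$ completes the proof.
\end{Proof}

For three letters, for example, the worst-case loss of the time rule is
$\frac43\log L+O(1)$ bits, while that of the inversive rules tends to
$c_3\approx1.72$ bits.

\section{Permutation Excess Entropy Revisited}
We now fix the process and let the window grow. Let $h(\bS)$ be the entropy
rate. The sequence $H(S_1^L)-h(\bS)L$ is nondecreasing, and its limit
$\mathbf{E}(\bS)\in[0,\infty]$ is the {\it excess entropy}. For a family of
rules $u^{(L)}$, write $\Pi_L=\phi_{u^{(L)}}(S_1^L)$. By Theorem \ref{worst},
$H(\Pi_L)/L\to h(\bS)$. Following \cite{HN1}, we define the {\it permutation
excess entropy} under this family by
\[
\mathbf{E}^*_u(\bS)=\lim_{L\to\infty}\bigl(H(\Pi_L)-h(\bS)L\bigr),
\]
provided that the limit exists. The value $+\infty$ is allowed.

Let $V$ be the set of letters that occur in $S_1,S_2,\dots$. Let $P_L$ be the
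array of the signs of $S_i-S_j$ for $i,j\leq L$, with sign 0 for a tie, and let
$P_\infty$ be the corresponding infinite array. The array $P_L$ is the pattern
with its equalities recorded, which is known to preserve the excess entropy of
an ergodic process \cite{HN3}. The new point in the next theorem is that, under
a pairwise scrambled family, the permutation alone contains all but $o(1)$ bits
of $P_L$.

\begin{Thm}\label{excess}
Let $u^{(L)}$ be pairwise scrambled. For every stationary process $\bS$ on
$A_n$,
\[
\lim_{L\to\infty}D_{u^{(L)}}(\bS)=H(V\mid P_\infty).
\]
Hence $\mathbf{E}^*_u(\bS)$ exists and equals
$\mathbf{E}(\bS)-H(V\mid P_\infty)$. If $\bS$ is ergodic, then
$\mathbf{E}^*_u(\bS)=\mathbf{E}(\bS)$.
\end{Thm}
\begin{Proof}
Let $V_L$ be the set of letters in $S_1^L$. The word $S_1^L$ and the pair
$(P_L,V_L)$ determine each other, and $P_L$ determines $\Pi_L$. Therefore
\begin{equation}
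D_{u^{(L)}}(\bS)=H(V_L\mid P_L)+H(P_L\mid\Pi_L).\label{split}
\end{equation}
Since $\Pr\{V_L\neq V\}\to0$, the first term is $H(V\mid P_L)+o(1)$ by
(\ref{fano}). It tends to $H(V\mid P_\infty)$ by martingale convergence. We must
show that the second term tends to zero.

At least one of the two letters of a hidden cut is one-sided. So for every $k$,
Lemma \ref{onesided} gives
\[
\Pr\{Z\neq0\}\leq\sum_{a=1}^n\Pr\{0<N_a<k\}
+n\left(\frac{36}{k}+72\,\eps_2(u^{(L)})\right).
\]
By the Poincar\'e recurrence theorem, almost surely every letter that occurs
does so infinitely often. Thus the sum on the right tends to zero as
$L\to\infty$. As $k$ is arbitrary, $\Pr\{Z\neq0\}\to0$.

Fix $K$. Let $T^\circ=T_K$ if $Z\neq0$, and let $T^\circ$ be an extra symbol if
$Z=0$. This variable takes a bounded number of values, one of which has
probability tending to 1. So $H(T^\circ)\to0$. When $Z=0$, each run of $\Pi_L$
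consists of the positions of exactly one letter, and $P_L$ can be read from
$\Pi_L$. It follows that
\[
H(P_L\mid\Pi_L)\leq H(T^\circ)+H(P_L\mid\Pi_L,T^\circ)
\leq H(T^\circ)+H(S_1^L\mid\Pi_L,T_K).
\]
By Lemma \ref{trunc}, $\limsup_LH(P_L\mid\Pi_L)\leq CnK^{-1/2}$ for every $K$.
This proves the first assertion, and the formula for $\mathbf{E}^*_u(\bS)$
follows. If $\bS$ is ergodic, then $V$ is almost surely the set of letters of
positive probability, and $H(V\mid P_\infty)=0$.
\end{Proof}

The identity (\ref{split}) and the convergence of its first term hold for any
family of rules. Hence no family has a loss whose lower limit is below
$H(V\mid P_\infty)$, and pairwise scrambled rules are asymptotically optimal for
each individual stationary process. As an illustration, take the non-ergodic
example of \cite{HN1}, in which one of two constant sequences is chosen by a
fair coin. Here $P_\infty$ is deterministic and $V$ reveals the coin, so every
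rule loses one bit. Since $c_2=1$, Theorem \ref{best} shows that under scrambled
rules this example is asymptotically the worst among all binary stationary
processes.

\begin{thebibliography}{99}
\bibitem{Amigo} J. M. Amig\'o, Permutation Complexity in Dynamical Systems.
Springer, 2010.

\bibitem{AKK} J. M. Amig\'o, M. B. Kennel, L. Kocarev, The permutation entropy
rate equals the metric entropy rate for ergodic information sources and ergodic
dynamical systems. Physica D 210, 77--95, 2005.

\bibitem{BKP} C. Bandt, G. Keller, B. Pompe, Entropy of interval maps via
permutations. Nonlinearity 15, 1595--1602, 2002.

\bibitem{BP} C. Bandt, B. Pompe, Permutation entropy: a natural complexity
measure for time series. Phys. Rev. Lett. 88, 174102, 2002.

\bibitem{BD} D. Bayer, P. Diaconis, Trailing the dovetail shuffle to its lair.
Ann. Appl. Probab. 2, 294--313, 1992.

\bibitem{Bian} C. Bian, C. Qin, Q. D. Y. Ma, Q. Shen, Modified
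permutation-entropy analysis of heartbeat dynamics. Phys. Rev. E 85, 021906,
2012.

\bibitem{CT} T. M. Cover, J. A. Thomas, Elements of Information Theory. Wiley,
1991.

\bibitem{EH} J. Eichenauer-Herrmann, Statistical independence of a new class of
inversive congruential pseudorandom numbers. Math. Comp. 60, 375--384, 1993.

\bibitem{HN1} T. Haruna, K. Nakajima, Permutation complexity via duality between
values and orderings. Physica D 240, 1370--1377, 2011. arXiv:1112.2475.

\bibitem{HN2} T. Haruna, K. Nakajima, Permutation complexity and coupling
measures in hidden Markov models. Entropy 15, 3910--3930, 2013.

\bibitem{HN3} T. Haruna, K. Nakajima, Permutation approach to finite-alphabet
stationary stochastic processes based on the duality between values and
orderings. Eur. Phys. J. Special Topics 222, 383--399, 2013.

\bibitem{MS} C. Mauduit, A. S\'ark\"ozy, On finite pseudorandom binary sequences
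I: Measure of pseudorandomness, the Legendre symbol. Acta Arith. 82, 365--377,
1997.

\bibitem{MM} C. J. Moreno, O. Moreno, Exponential sums and Goppa codes: I. Proc.
Amer. Math. Soc. 111, 523--531, 1991.

\bibitem{TR} F. Traversaro et al., An empirical evaluation of alternative
methods of estimation for permutation entropy in time series with tied values.
arXiv:1707.01517, 2017.

\bibitem{Vaughan} R. C. Vaughan, The Hardy-Littlewood Method, second edition.
Cambridge University Press, 1997.
\end{thebibliography}

\end{document}
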